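# Power control and matching converses for the many-user fading MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-static Rayleigh fading MAC without channel state information, in which $\mu n$ users each send $k$ bits in $n$ channel uses with per-user error $\epsilon$. We prove an achievability bound that allows unequal energies and strictly improves Kowshik's scalar AMP bound. We also prove converses that hold for all codes. Suppose that $k\to\infty$, that $\epsilon\to0$ at most exponentially fast in $k$, and that $\mu$ stays below and away from $1$. Then the bounds determine the minimum energy-per-bit up to a factor $(1+o(1))k^{O(\mu)}$, which tends to $1$ when $\mu\ln k\to0$. For fixed $\mu$ and subexponentially vanishing $\epsilon$, the minimum is $2^{k\ln\frac1{1-\mu}+o(k)}$, whereas the earlier bound needs at least $2^{k\frac{\mu}{1-\mu}-o(k)}$. For $k=100$, $\epsilon=10^{-3}$ and $\mu\le0.112$, we gain 0.64 dB over that bound and come within 0.09 dB of the optimum.

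## I. Introduction

The many-user multiple access channel (MAC) of [2] models a large population of devices with short messages. The number of users is proportional to the blocklength, the payload is fixed, and errors are counted per user. The basic question is how the minimum energy-per-bit depends on the user density $\mu$. For both the AWGN channel [2], [3] and the quasi-static fading (QSF) channel [4], the known tradeoff curves begin with a nearly vertical part, on which additional users cost little energy.

For the AWGN MAC, [5] analysed spatially coupled codebooks under section-wise approximate message passing (AMP). Kowshik [1] used a scalar denoiser to obtain bounds for both channels that can be evaluated at 100 bits. The AWGN bound of [1] was later sharpened in [6]. We know of no published improvement of the QSF bound [1, Theorem IV.2]. Converses for fading appear in [4], [7]; the multi-user converse of [7] for unknown fading assumes i.i.d. Gaussian codebooks.

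*Main contribution:* We prove three results for the QSF MAC.

1. Theorem IV.1 is an achievability bound for any distribution of user energies. With equal energies it already improves [1, Theorem IV.2] strictly, for all parameters.
2. Theorem IV.3 gives the optimal energy up to a factor $(1+o(1))k^{O(\mu)}$, when $k\to\infty$, $\epsilon\to0$, $\ln(1/\epsilon)=O(k)$ and $\mu\le1-\delta$. At fixed density and with $\ln(1/\epsilon)=o(k)$, the gain over [1] is exponential in $k$. It comes from letting most users transmit far below the power constraint.
3. Theorem IV.6 is a nonasymptotic converse for $\mu\le1/5$, $k\ge64$ and $\epsilon\le0.01$. It shows that no code avoids a factor of essentially $1/(1-\mu)$ in energy.

Our decoder is not efficient, and we do not treat the AWGN MAC. Graded energies are familiar from sparse superposition codes [8] and from [9], where they assist an iterative decoder. Here they help the optimal decoder as well.

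Section II gives the model and Section III an equivalent single-user channel. Section IV contains the theorems, and Section V evaluates them.

*Notation:* Information is in nats. We write $M=2^k$, $L=\ln M$ and $x^+=\max(x,0)$. The conjugate transpose is $A^*$, the operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\preceq$ is the semidefinite order.

## II. System model

Each user $u\in[K]$ has codewords $x_{u,1},\dots,x_{u,M}\in\mathbb C^n$ with $\|x_{u,j}\|^2\le E=\mathcal Ek$. The messages $W_u$ are independent and uniform on $[M]$. With $X_u=x_{u,W_u}$, the receiver observes
$$Y=\sum_{u=1}^KH_uX_u+Z,$$
where $Z\sim\mathcal{CN}(0,I_n)$ and the $H_u$ are i.i.d. $\mathcal{CN}(0,1)$. No terminal knows the $H_u$. The per-user probability of error (PUPE) is $P_e=\frac1K\sum_u\mathbb P[\hat W_u\ne W_u]$.

### A. Formulation as a compressed sensing problem

Let $A_u$ be the $n\times M$ codebook of user $u$. Let $U_u\in\mathbb C^M$ have entry $H_u$ in position $W_u$ and zeros elsewhere. Then $Y=\sum_uA_uU_u+Z$.

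### B. Many-user limit

Let $K=\mu n$, ignoring rounding. As in [1],
$$\mathcal E^*=\limsup_{n\to\infty}\ \inf\{\mathcal E:\text{some code has PUPE smaller than }\epsilon\}.$$
We put $E^*=k\mathcal E^*$. Limits in $k$ and $\epsilon$ are taken after the limit in $n$.

## III. Equivalent single-user channel

Let $U$ be distributed as $U_u$, with message $W$ and fading $H$. Let $V=\sqrt\theta\,U+N$ with $N\sim\mathcal{CN}(0,I_M)$. Write $\mathcal I(\theta)=I(U;V)$, and let $\pi(\theta)$ be the error probability of the rule $\arg\max_j|V_j|$.

We use two identities for a complex Gaussian channel $\sqrt sS+Z$. The derivative of the mutual information in $s$ is the MMSE of $S$ [10]. The derivative of the MMSE is $-2\mathbb E\|\mathrm{Cov}\|_F^2$, where $\mathrm{Cov}$ is the posterior covariance of $S$ viewed as a real vector [11]. In particular, $\mathcal I$ is concave and $0\le\mathcal I'\le1$.

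**Lemma III.1.** *Let $T=T(\theta)=L+\ln(1+\theta)$ and $c(\theta)=T^2/2+T+1$. Then*

*(a)* $\pi(\theta)=1-\prod_{j=1}^{M-1}\big(1+\frac1{j(1+\theta)}\big)^{-1}\le1-e^{-(L+0.5773)/(1+\theta)}$;

*(b)* $T-\ln2-L\pi(\theta)\le\mathcal I(\theta)\le T$;

*(c)* $\theta\mathcal I'(\theta)\le1+c(\theta)/\theta$;

*(d)* $\mathcal I(\theta)\ge\theta\big(1-e^{-L/\max(\theta,2)}\big)$.

*Proof.* Write $|V_W|^2=(1+\theta)\xi$, with $\xi$ standard exponential.

(a) The success probability $\mathbb E(1-e^{-(1+\theta)\xi})^{M-1}$ is a beta integral. Also $\sum_{j<M}1/j\le L+0.5773$.

(b) Apply Fano's inequality to $\mathcal I=I(W;V)+\ln(1+\theta)$.

(c) Estimate $\sqrt\theta U_j$ by $\frac\theta{1+\theta}V_j1[|V_j|^2>T]$. The total mean squared error is at most
$$1+\mathbb E\big[|V_W|^2;|V_W|^2\le T\big]+M(T+1)e^{-T}\le1+\frac{c(\theta)}{1+\theta}.$$

(d) Let $\Lambda_j=\frac1{1+\theta}\exp(\frac\theta{1+\theta}|V_j|^2)$, which has mean $1$ for $j\ne W$. By Jensen's inequality,
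$$\theta-\mathcal I(\theta)=D(P_V\|P_N)=\mathbb E\ln\frac1M\sum_j\Lambda_j\le\mathbb E\ln(1+e^{\theta\xi-T}).\tag{1}$$
Let $\theta\ge2$. Extending the integral over $\xi$ to $\mathbb R$ bounds the right side by $e^{-T/\theta}\pi/\sin(\pi/\theta)$. This is at most $\theta e^{-L/\theta}$, since convexity gives $\ln\frac{\pi z}{\sin\pi z}\le2z\ln\frac\pi2\le z\ln3$ for $0<z\le\frac12$. For $\theta<2$, use $\mathcal I(\theta)\ge\theta\mathcal I(2)/2$. ∎

*Remark 1.* No $M$-dimensional integral is needed to evaluate $\mathcal I$. Put $\varphi_a(s)=\mathbb E\exp(-se^{a\xi})$. Frullani's integral for the logarithm, applied to the equalities in (1), gives
$$\mathcal I(\theta)=\theta+T-\int_0^\infty\big[e^{-s}-\varphi_\theta(s)\varphi_{\theta/(1+\theta)}(s)^{M-1}\big]\frac{ds}s.$$

For the converse we also record a consequence of the Neyman–Pearson lemma. For every vector $a$ and measurable set $\mathcal D$,
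$$\mathcal{CN}(0,I+aa^*)(\mathcal D)\le\big[\mathcal{CN}(0,I)(\mathcal D)\big]^{1/(1+\|a\|^2)}.\tag{2}$$

## IV. Main results

### A. Achievability with power control

Let $P$ be a random variable in $[0,E]$, the energy given to a user. Define
$$\bar{\mathcal I}(J)=\mathbb E\,\mathcal I(JP),\qquad \mathcal F(J)=\mu\bar{\mathcal I}(J)+J-1-\ln J.$$
Let $J^*\in(0,1]$ be the largest global minimizer of $\mathcal F$.

**Theorem IV.1.** *Let $\mu>0$, $M\ge2$ and $\mathcal E>E/k$. There are codes with energy-per-bit $\mathcal E$ and $\limsup_nP_e\le\mathbb E\,\pi(J^*P)$.*

Steps 1–3 below prove a replica formula for our complex, section-wise prior. For real models such formulas are due to [12], [13]. The adaptive path in Step 3 is an idea of [14].

*Proof.* Draw i.i.d. energies $P_u$ and $n\times M$ matrices $B_u$ with i.i.d. $\mathcal{CN}(0,1/n)$ entries. Put $A_u=\sqrt{P_u}B_u$ and
$$Y_m=\sum_{u\le m}A_uU_u+\sqrt vZ=A\mathbf U+\sqrt vZ.$$
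Entropies and posteriors for $Y_m$ are conditional on $(P_u,B_u)_{u\le m}$. Let $h_m(v)=h(Y_m)/n-\ln\pi e$ and $\hat Z=\mathbb E[Z|Y_m]$. By de Bruijn's identity and the Cramér–Rao bound,
$$J_m(v):=h_m'(v)=\frac{\mathbb E\|\hat Z\|^2}{nv}\in\Big[\frac1{v+\mu E},\frac1v\Big].$$
This normalized Fisher information is nonincreasing in $v$, so $h_m$ is concave. Below, $v$ ranges over an arbitrary compact interval in $(0,\infty)$, and estimates are uniform in $m\le K$.

*Step 1: concentration.* We claim that $\delta_m(v)=\mathbb E|Z^*\hat Z/n-vJ_m(v)|$ satisfies $\int\delta_m\,dv\to0$.

Put $\sigma=v^{-1/2}$, $z=\sigma A(\mathbf U-\mathbf u)+Z$ and $\phi(\sigma)=\frac1n\ln\int e^{-\|z\|^2}dP_{\mathbf U}(\mathbf u)$. Let $\langle\cdot\rangle$ average $\mathbf u$ over the posterior. For a posterior sample, $(A,\mathbf u,z)$ has the law of $(A,\mathbf U,Z)$.

Condition on the energies and messages. The squared gradient of $\phi$ in the remaining standard Gaussian variables is at most a constant times
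$$n^{-2}\big\langle\|z\|^2(1+\|A\|^2+\|\mathbf U-\mathbf u\|^2/n)\big\rangle,$$
which has mean $O(1/n)$. By symmetry, the conditional mean of $\phi$ is $-1-I(\mathbf U;Y_m)/n$, evaluated at the given energies. Changing one energy changes it by $O(1/n)$. The Gaussian Poincaré and Efron–Stein inequalities therefore give $\operatorname{Var}\phi=O(1/n)$.

Next,
$$\phi'=\frac2{n\sigma}\big(\operatorname{Re}Z^*\hat Z-\langle\|z\|^2\rangle\big),\qquad\phi''\ge-\frac2{n\sigma^2}\langle\|z-Z\|^2\rangle.$$
Thus $\mathbb E\phi'$ and $\mathbb E(-\phi'')^+$ are bounded, so $\int\mathbb E|\phi''|\,d\sigma=O(1)$. Comparing $\phi'$ with a difference quotient of step $n^{-1/4}$ gives $\int\mathbb E|\phi'-\mathbb E\phi'|\,d\sigma\to0$. Since $\langle\|z\|^2\rangle/n\to1$ in $L^1$, this settles the real part of $Z^*\hat Z$.

The imaginary part is $\operatorname{Im}(Z-\hat Z)^*\hat Z$. Its conditional second moment is at most $\|\mathrm{Cov}(Z|Y_m)\|_F\|\hat Z\|^2$. The formula for the derivative of the MMSE gives $\int\mathbb E\|\mathrm{Cov}(Z|Y_m)\|_F^2\,dv=O(n)$, and the claim follows.

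Conditional Jensen also gives $\mathbb E|\|\hat Z\|^2/n-vJ_m|\le\delta_m$.

*Step 2: adding a user.* Take a sequence of $(n,m,v)$ with $\delta_m(v)\to0$ and $J_m(v)\to J$. Let $P,B,U,H$ belong to user $m+1$, and condition on $P$. Put $\sqrt vZ'=\sqrt vZ+\sqrt PBU$. Let $\tilde Z$ be the $m$-user estimator $\hat Z$ evaluated at $Y_{m+1}=A\mathbf U+\sqrt vZ'$.

Given $U$, the vector $Z'$ is white Gaussian, at divergence $O(|H|^4/n)$ from $Z$. Hence $Z'^*\tilde Z/(nv)$ and $\|\tilde Z\|^2/(nv)$ tend to $J$ in probability. Gaussian conditioning gives
$$B=\frac{\sqrt{vP}\,Z'U^*}{nv+P|H|^2}+B'.$$
Given $U$, the matrix $B'$ is independent of $(Z',\tilde Z)$ and has independent centered Gaussian entries of variance $(1+o(1))/n$. Therefore
$$\big(U,\ B^*\tilde Z/\sqrt{vJ}\big)\Rightarrow\big(U,\ \sqrt{JP}\,U+N\big).\tag{3}$$

Let $\iota=I(U;Y_{m+1}|A,B)$. Data processing and lower semicontinuity give $\liminf\iota\ge\mathcal I(JP)$. For the reverse bound, write
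$$\iota=\big[h(Y_{m+1}|A,U)-h(Y_m|A)\big]+I(U;Y_{m+1}|A)-I(B;Y_{m+1}|A).$$
The bracket is at most $PJ_m(v)$, by concavity of $h_m$. The next term is at most $I(U;Z')=O(1/n)$. If the factor $B^*$ in (3) is replaced by an independent copy, the statistic converges to $N$. So by (1) the last term has $\liminf$ at least $JP-\mathcal I(JP)$. Hence $\iota\to\mathcal I(JP)$.

The function $e_m=n(h_{m+1}-h_m)-\bar{\mathcal I}(J_m)$ is bounded by $E/v$ in absolute value. Averaging over $P$ shows that it tends to zero whenever $\delta_m$ does. By Step 1, $\int|e_m|\,dv\to0$ uniformly in $m$.

*Step 3: summation.* We show that
$$h_K(v)\to\Phi(v):=\min_{J>0}\,[\mu\bar{\mathcal I}(J)+vJ-1-\ln J].\tag{4}$$

For the upper bound, fix $J$ and set $v_m=v+(K-m)\bar{\mathcal I}'(J)/n$. Concavity of $h_m$ and $\bar{\mathcal I}$ gives
$$n[h_{m+1}(v_{m+1})-h_m(v_m)]\le\bar{\mathcal I}(J)-J\bar{\mathcal I}'(J)+e_m(v_{m+1})+E[J_m(v_{m+1})-J_m(v_m)].$$
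The last two terms tend to zero in $L^1(dv)$. Sum over $m$ and use $h_0(v_0)=\ln v_0\le Jv_0-1-\ln J$.

For the lower bound, set $v_K=v$, $j_m=J_m(v_{m+1})$ and $v_m=v_{m+1}+\bar{\mathcal I}'(j_m)/n$. Each map $v\mapsto v_m$ increases with slope at least one, so $e_m(v_{m+1})$ still tends to zero in $L^1(dv)$. With $J=1/v_0$, concavity gives
$$n[h_{m+1}(v_{m+1})-h_m(v_m)]-e_m(v_{m+1})\ge\bar{\mathcal I}(j_m)-j_m\bar{\mathcal I}'(j_m)\ge\bar{\mathcal I}(J)-J\bar{\mathcal I}'(j_m).$$
Summing shows that, up to a vanishing $L^1$ error,
$$h_K(v)\ge-\ln J+\mu\bar{\mathcal I}(J)-J(v_0-v)\ge\Phi(v).$$
The $h_K$ are uniformly Lipschitz on compact intervals. So (4) holds locally uniformly, and likewise for $h_{K-1}$.

*Step 4: decoding.* Choose $v=v(n)$ in a fixed compact subinterval of $(E/(k\mathcal E),1)$ so that $\delta_{K-1}(v)\to0$. By concavity and (4),
$$J_{K-1}(v)\ge\frac{\Phi(1)-\Phi(v)}{1-v}-o(1)\ge J^*-o(1).$$
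By (3), user $K$ can be decoded with error at most $\mathbb E\pi(J^*P)+o(1)$. By symmetry, so can every user.

Take the columns of $A_u/\sqrt v$ as codewords. With probability tending to one, all have energy at most $k\mathcal E$. Hence some realization has the required properties. ∎

We now compare with [1, Theorem IV.2]. Let $\mathcal I_1(\theta)$ be the mutual information between one coordinate of $U$ and the same coordinate of $V$. Let $\theta_s$ be the smallest global minimizer of $\mu M\mathcal I_1(\theta)+\theta/E-\ln\theta$, and put $\tau=1/\theta_s$. That theorem bounds the PUPE by
$$\pi^*=1-\frac1{1+\tau}\big((M-1)(1+1/\tau)\big)^{-\tau}.\tag{5}$$

**Proposition IV.2.** *For $P\equiv E$ we have $\pi(J^*E)<\pi^*$. Moreover, if $\mu<1$, $E\ge1$ and $\pi^*\le\epsilon$, then $(1-\mu)\ln E\ge(1-\epsilon)\mu L-3$.*

*Proof.* Coordinate-wise estimation is suboptimal, so $M\mathcal I_1-\mathcal I$ is nondecreasing. Hence $\mathcal F(J)\ge\mathcal F(\theta_s/E)$ for $J\le\theta_s/E$, which gives $J^*E\ge\theta_s$. By Lemma III.1(a),
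$$-\ln(1-\pi(\theta_s))\le\tfrac\tau{1+\tau}(1+\ln(M-1))<-\ln(1-\pi^*).$$

For the second claim, $\mathcal I(\theta)\le\theta$ gives $\mathcal F(J^*)\le\ln(1+\mu E)\le\ln2E$. Lemma III.1(b) gives $\mathcal F(J^*)\ge(1-\epsilon)\mu L+\mu\ln E-1-\ln2$. ∎

### B. The tradeoff between energy and density

Put $\nu=(1-\epsilon)\mu$, $x_0=\ln(L/\epsilon)$ and $w_0=(1-\nu)x_0$. For $0<a\le\nu$ define
$$w_1(a)=\ln\frac{M^\nu-1}a,\qquad\Theta_a(w)=\int_{w_0}^w\frac{dz}{1-\max(\nu-z/L,\,a)},$$
$$\Gamma=x_0+\min_{0<a\le\nu}\Theta_a(w_1(a))^+.\tag{6}$$
The parameter $a$ plays the role of the density of users at full energy.

**Theorem IV.3.** *Fix $\delta\in(0,1)$. Let $k\to\infty$ and $\epsilon\to0$, with $\epsilon\ge M^{-1/\delta}$ and $0<\mu\le1-\delta$. The density may depend on $k$. Then*
$$\ln E^*=\Gamma+o(1)+O(\mu\ln k),$$
*where the implied constant depends only on $\delta$.*

*Proof.* Write $\mathrm{err}$ for any quantity that is $o(1)+O(\mu\ln L)$. This includes $\sqrt\mu$.

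For large $k$ we have $1\le\Theta_a'\le1/\delta$ on $[0,\infty)$ and $\nu L\le w_1(\nu)\le\nu L+\ln L$. Hence
$$\Gamma-x_0=O(\mu L),\qquad w_1(\nu)\le\Gamma=O(L).\tag{7}$$
Where $\Theta_a(w_1(a))$ is positive, its derivative in $a$ is at most $\frac{aL+\ln(1/a)}{(1-a)^2}-\frac1{a(1-a)}$. This is negative for $a\le L^{-2/3}$. So (6) has a minimizer with
$$a\ge\min(\nu,L^{-2/3}).\tag{8}$$
Passing to a subsequence, we may assume that $\nu L$ is either bounded or tends to infinity. In the bounded case, eventually $\Gamma=x_0$ and $a=\nu$.

**Converse.** Take any code with $P_e\le\epsilon$. For $s=e^x$, define
$$C_s=sI+\sum_uX_uX_u^*,\qquad\gamma_u(s)=X_u^*(C_s-X_uX_u^*)^{-1}X_u,$$
$$r(x)=\frac1n\mathbb E\operatorname{tr}(I-sC_s^{-1})=\frac1n\sum_u\mathbb E\frac{\gamma_u(s)}{1+\gamma_u(s)},$$
$$w(x)=\frac1n\mathbb E\ln\frac{\det C_s}{\det C_1}=\int_0^x(1-r).$$
The function $r$ is nonincreasing. It measures the fraction of dimensions that the transmitted codewords occupy above energy $e^x$. By Fano's inequality, $I(W;Y)/n\ge\nu L-\mu\ln2$, where $W=(W_1,\dots,W_K)$. We bound $r$ at low, intermediate and top levels.

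*Low levels.* Reveal all messages except $W_u$ and whiten the noise. Apply (2) to the decoding regions of user $u$. Their $\mathcal{CN}(0,I)$-measures $q_j$ sum to at most one.

First, $1-\epsilon\le M^{-1/(1+E)}$ by concavity, so $\ln E\ge x_0-o(1)$. This settles the case of bounded $\nu L$. In the other case, after raising $E$ by a factor $1+o(1)$, we may assume that $x_1=\ln E$ lies in $[x_0,\Gamma]$.

Second, $q_j\le1/2$ for all but at most one message. For each such message the conditional error is at least $1/(2+2\gamma_u(1))$. Since $\gamma_u(s)\ge\gamma_u(1)/s$ for $s\ge1$, we obtain
$$\mu-r(x)\le\mu\min(1,\,2\epsilon e^x+1/M)\qquad(x\ge0).$$
Integrating gives
$$w(x_0)\le w_0+\mathrm{err}.\tag{9}$$

*Intermediate levels.* Let $s\ge1$. For $\mathcal S\subseteq[K]$ put $C_{\mathcal S}=sI+\sum_{u\in\mathcal S}X_uX_u^*$. As in maximal-volume column selection, choose $\mathcal S=\mathcal S(W)$ to maximize $(1+L)^{-|\mathcal S|}\det C_{\mathcal S}$.

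Adding or deleting one user shows that $X_u^*C_{\mathcal S}^{-1}X_u$ is at most $L$ for $u\notin\mathcal S$, and at least $L/(1+L)$ for $u\in\mathcal S$. Since $C_{\mathcal S}\preceq C_s$, it follows that
$$\operatorname{tr}(C_{\mathcal S}^{-1}C_1)\le n(1+\mu L),\qquad L\,\mathbb E|\mathcal S|\le(L+1)\,n\,r(x).$$

The pair $(\mathcal S,W_{\mathcal S})$ has entropy at most $K\ln2+L\,\mathbb E|\mathcal S|$. Bound $h(Y|\mathcal S,W_{\mathcal S})$ by the cross-entropy against $\mathcal{CN}(0,(1+\mu L)C_{\mathcal S})$. Subtracting $h(Y|W)=\mathbb E\ln\det(\pi eC_1)$ yields
$$I(W;Y)/n\le\mu\ln2+(L+1)r(x)+\ln(1+\mu L)+w(x).$$
Therefore
$$r(x)\ge\nu-w(x)/L-O(\ln L/L)\qquad(x\ge0).\tag{10}$$

*Top level.* Let $\Sigma=\sum_u\mathbb EX_uX_u^*$. The users are independent, matrix inversion is operator convex, and $\gamma_u(s)\le E/s$. Hence
$$n\,r(\ln s)\ge\frac s{s+E}\operatorname{tr}\Sigma(sI+\Sigma)^{-1}.$$
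Each eigenvalue $\sigma$ of $\Sigma$ satisfies $1+\sigma\le(1+\frac\sigma s)(1+\frac{s\sigma}{s+\sigma})$. Jensen's inequality now gives
$$\tfrac1n\ln\det(I+\Sigma)\le\ln(1+\mu E/s)+\ln\big(1+(s+E)r(\ln s)\big).$$

Take $s=\sqrt\mu E$ and $a=\min(\nu,r(\ln s))$, so that $a\ge(1-\epsilon)r(\ln s)$. We have $I(W;Y)\le\ln\det(I+\Sigma)-\mathbb E\ln\det C_1$ and $\frac1n\mathbb E\ln\det C_1\ge x_1-w(x_1)\ge0$. Thus
$$\nu L\le\ln(1+aE)-x_1+w(x_1)+3\sqrt\mu+o(1).$$
In particular $aE\to\infty$, and so
$$w(x_1)\ge w_1(a)-\mathrm{err}.\tag{11}$$

*Conclusion.* By monotonicity, $r\ge a$ on $[x_0,x_1]$, except on an interval of length at most $\frac12\ln\frac1\mu$. With (10), this gives $\frac d{dx}\Theta_a(w(x))\le1+O(\ln L/L)$, with an extra $O(\mu)$ on that interval. Integrate, and use (7), (9) and (11). The result is $\Theta_a(w_1(a))\le x_1-x_0+\mathrm{err}$, so $\ln E\ge\Gamma-\mathrm{err}$.

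**Achievability.** Let $a$ be a minimizer satisfying (8). Fix $\omega>0$ and put
$$x_1=\ln E=\Gamma+\omega+4\delta^{-2}\mu\ln L,\qquad d=3\delta^{-1}\ln L.$$
Let $\bar w(x)=(1-\nu)x$ for $x\le x_0$, and $\bar w(x)=\Theta_a^{-1}(x-x_0)$ afterwards. Then $\bar r=1-\bar w'$ equals $\nu$ before $x_0$ and $\max(\nu-\bar w/L,a)$ from $x_0$ on. Also $\bar w(\Gamma)\ge w_1(a)$.

Set $E_-=E$ if $a=\nu$, and $E_-=\min(E,e^{x_0+d})$ otherwise. Let $\xi=\mu c(E)/E_-$. By (7),
$$c(E)=O(L^2),\qquad E/L\ge\max\Big(\frac1\epsilon,\frac{e^{\nu L}-1}{\nu L}\Big).$$
Hence $\xi\to0$. Define
$$J_-=2\xi/\delta,\quad J_+=1-\mu-J_-,\quad\epsilon'=\frac{L+1}{J_+E_-},\quad\nu'=\frac\nu{1-\epsilon'}.$$
Eventually $\epsilon'<\epsilon$, so $\nu'<\mu$. Also $(\nu'-\nu)L=O(\xi)\to0$.

Let $P=0$ with probability $1-\nu'/\mu$. Specify the rest of its law by
$$\mu\,\mathbb P[\ln P>x]=r(x):=\frac{\nu'}\nu\,\bar r(x-d)\,1[x<x_1].$$
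All positive energies are at least $E_-$. If $J^*\ge J_+$, Lemma III.1(a) gives $\mathbb E\pi(J^*P)<1-(1-\epsilon')\nu'/\mu=\epsilon$. By Theorem IV.1, it therefore suffices to prove $J^*\ge J_+$.

By Lemma III.1(c), $J\mathcal F'(J)\le\mu+\xi/J+J-1<0$ on $[J_-,J_+]$. It remains to show that $\mathcal F(J)>\mathcal F(1)$ for $J=e^{-x}\le J_-$. Lemma III.1(b) gives
$$\mathcal F(1)\le\nu'(L+1)+\int_0^{x_1}r.$$
If $\nu L$ is bounded, this is $O(1)$, whereas $\mathcal F(J)\ge x-1\to\infty$. So assume $\nu L\to\infty$.

Put $x'=x+2\ln L$ and $w(y)=\int_0^y(1-r)$. For $0\le y\le x_1$,
$$w(y)=\bar w(y-d)+(1-\nu)d+o(1)\ge\bar w(y)-\mu d-o(1).\tag{12}$$
A user with $\ln P\ge x'$ has $\mathcal I(JP)\ge L+\ln P-x-2$, by Lemma III.1(a),(b). There are three cases.

1. Suppose $x'<x_1$ and $x'\le x_0+d$. The last bound applies to every active user, so $\mathcal F(J)-\mathcal F(1)\ge\delta x-4>0$.

2. Suppose $x_0+d<x'<x_1$. Then $L(\nu'-r(x'))\le\bar w(x'-d)+o(1)$. By (12),
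$$\mathcal F(J)-\mathcal F(1)\ge w(x')-L(\nu'-r(x'))-2\ln L-4\ge\delta d-2\ln L-5>0.$$

3. Suppose $x'\ge x_1$. Users at energy $E$ have density at least $a$. Put $y=aJE$, $S=aL$ and $\chi(y)=a\mathcal I(y/a)$. By (12) and the choice of $x_1$,
$$\mathcal F(J)-\mathcal F(1)\ge\delta\omega-o(1)+[\chi(y)-1-\ln y].$$
We have $S\to\infty$ and $y\le S^4$. Indeed, by (8), either $a\ge L^{-2/3}$ and $y\le aL^2$, or $a=\nu$ and $y\le aJ_-E=O(S^2)$. Lemma III.1(d) gives $\chi(y)\ge y-o(1)$ for $y\le\sqrt S$, and hence $\chi(y)\ge\sqrt S/2$ for larger $y$. The bracket is therefore at least $-o(1)$.

Thus $\ln E^*\le x_1$ eventually. Since $\omega$ is arbitrary, the theorem follows. ∎

**Corollary IV.4.** *Let $k\to\infty$ and $\epsilon\to0$.*

*(a) If $\mu\in(0,1)$ is fixed and $\ln(1/\epsilon)=o(k)$, then $\frac1k\log_2\mathcal E^*\to\ln\frac1{1-\mu}$.*

*(b) If $\mu^2L\to b\in(0,\infty)$ and $\ln(1/\epsilon)=o(\sqrt k)$, then*
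$$\frac{\mu k\,\mathcal E^*}{2^{(1-\epsilon)\mu k}}\to\begin{cases}e^b,&b\le1,\\ \sqrt{b\,e^{1+b}},&b\ge1.\end{cases}$$

*Proof.* (a) Every $a$ gives $\Theta_a(w_1(a))\ge\int_{w_0}^{\nu L}\frac{dz}{1-\nu+z/L}$. The choice $a=L^{-1/2}$ attains this up to $o(L)$.

(b) Put $a=\alpha\nu$. Uniformly for $a\ge L^{-2/3}$,
$$x_0+\Theta_a(w_1(a))=\nu L-\ln(\alpha\mu)+b\int_0^1\max(1-t,\alpha)\,dt+o(1).$$
The integral equals $(1+\alpha^2)/2$, and the best $\alpha$ is $\min(1,b^{-1/2})$. ∎

By Proposition IV.2, the exponent of [1] in case (a) is at least $\mu/(1-\mu)$, which is strictly larger. Case (b) exhibits a transition at $b=1$, beyond which the optimal allocation in (6) leaves only a fraction $b^{-1/2}$ of the users at full energy.

### C. The vertical regime

The error term in Theorem IV.3 hides a factor $1/(1-\mu)$. For i.i.d. signatures, this factor is the classical loss of the decorrelator [15]. We now establish it for arbitrary codes. The first step is a form of the meta-converse [16] with a non-white reference law.

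**Lemma IV.5.** *Consider the single-user channel $Y=Ha_W+Z$ with codewords $a_1,\dots,a_M$. Let $0\preceq B\prec I$ and $D=-\ln\det(I-B)-\operatorname{tr}B$. Suppose that $0<y_j\le\ell$ and $1/y_j>1+a_j^*(I-B)a_j$. Then*
$$P_e\ge\frac1M\sum_j\Big[y_j\Big(1+\ln\frac\ell{y_j}-D\Big)-\frac{y_j^2}2\Big(\ln\frac\ell{y_j}+4\Big)^2\Big]-\frac\ell M.$$

*Proof.* Give each codeword extra energy in a new coordinate, and extend $B$ by zero. This can only help the decoder. By continuity we can arrange that $(1-\beta_j)(1+\|a_j\|^2)=1/y_j$, where $\beta_j=a_j^*Ba_j/\|a_j\|^2$.

Let $p_j$ be the output density for message $j$, and let $q$ be the density of $\mathcal{CN}(0,(I-B)^{-1})$. The decoding regions are disjoint, so $MP_e\ge\sum_j\int\min(p_j,\ell q)-\ell$.

Fix $j$ and drop the index. Write $Y=ze+Y_\perp$ with $e=a/\|a\|$, and put
$$\tilde z=\sqrt{1-\beta}\,z+m,\qquad m=-e^*BY_\perp/\sqrt{1-\beta}.$$
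Given $Y_\perp$, the variable $\tilde z$ is $\mathcal{CN}(0,1)$ under $q$ and $\mathcal{CN}(m,1/y)$ under $p$. Under $p$, the variable $m$ is a centered complex Gaussian of variance at most $\beta\le1$.

Let $p_\perp,q_\perp$ be the densities of $Y_\perp$. Put $\Lambda=\ln\frac{\ell q_\perp}{yp_\perp}$ and $\Xi=\int_0^\infty\min(1,e^{\Lambda-s})\,ds$. Using $e^{-t}\ge1-t$, and taking expectations under $p$,
$$\int\min(p,\ell q)\ge\mathbb E\int_0^\infty y(1-y|m|^2-ys)\min(1,e^{\Lambda-s})\,ds\ge y\,\mathbb E\Xi-\frac{y^2}2\mathbb E[(\Xi+|m|^2)^2+1].$$

We have $1+\Lambda\le\Xi\le1+\Lambda^+$. Data processing gives $D(p_\perp\|q_\perp)\le D$, so $\mathbb E\Xi\ge1+\ln(\ell/y)-D$. Since $((\ln t)^+)^2\le t$, the $L^2$ norm of $\Xi+|m|^2$ is at most $\ln(\ell/y)+2+\sqrt2$. The lemma follows. ∎

**Theorem IV.6.** *Let $k\ge64$, $\epsilon\le0.01$ and $\mu=K/n\le1/5$. At every blocklength, a code with $P_e\le\epsilon$ satisfies*
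$$\mathcal E\ge\frac{\ln2}{(1-\mu)\epsilon}\big(1-6\epsilon-2M^{-1/6}\big).$$

*Proof.* Put $g=1-\mu$ and $\lambda=\epsilon/(1-6\epsilon-2M^{-1/6})\le1.07\epsilon$. It suffices to show that the constraint $E=L/(g\lambda)$ forces $P_e>\epsilon$. Let $\zeta=3\lambda+M^{-1/6}\le0.033$ and $\eta=g\zeta$. Note that $L\ge44$.

Divide all codewords by $\sqrt E$. Let $G=(I+\eta^{-1}\sum_vX_vX_v^*)^{-1}$, and let $G_u$ be the same matrix with user $u$ omitted. For fixed $u$ and fixed messages of the other users, define
$$a_j=G_u^{1/2}x_{u,j},\quad t_j=\frac{\|a_j\|^2+\eta}g,\quad e_j=\frac{a_j}{\sqrt{gt_j}},\quad R=\overline{e_je_j^*},\quad r_j=e_j^*Re_j.$$
A bar denotes the average over $j$. The bracket $\langle\cdot\rangle$ also averages over $u$ and the other messages.

Put $r=\|R\|$ and $\rho=\overline{r_j}=\operatorname{tr}R^2$. Then $r^2\le\rho\le r$, $gt_j\le1.033$ and $t_j\le1.283$. Finally, let
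$$Q(t)=\frac{(1-t)^2}t,\qquad f(t)=\frac1t-\frac{Q(t)}2=2-t+\frac{Q(t)}2.$$

*Step 1: a constraint on all codes.* Let $\Omega=\alpha(\mathbb EG)$, where $\alpha(z)=\min\{\frac32,\sqrt{g(1-z)/(\mu z)}\}$. On $(0,1]$,
$$\frac\mu gz\alpha(z)^2+z\le1,\qquad(1-z)\alpha(z)\ge\mu+(g-z)\Big(\frac32+\frac\mu{2g}\Big).\tag{13}$$
For the second inequality, the right side is the tangent at $g$ to the convex function $\sqrt{g/\mu}\,(1-z)^{3/2}z^{-1/2}$. It also lies below $\frac32(1-z)$.

Put $c_j=G_u^{1/2}\Omega x_{u,j}$, so that $\|c_j\|\le3/2$. The Sherman–Morrison formula gives
$$\mathbb E_{W_u}G=G_u^{1/2}(I-R)G_u^{1/2},\qquad I-G=\sum_u\frac{X_uX_u^*G_u}{\eta+X_u^*G_uX_u}.$$
In particular, $\operatorname{tr}\mathbb EG=ng+K\zeta\langle1/t_j\rangle$.

Apply (13) to the matrix $\mathbb EG$. Evaluate the first inequality on the codewords, and take the trace of the second. This yields
$$\Big\langle\frac\mu gc_j^*(I-R)c_j+gt_j(1-r_j)\Big\rangle\le1+\eta,\qquad\Big\langle\frac{\operatorname{Re}a_j^*c_j}{gt_j}\Big\rangle\ge1-\frac{13}8\zeta\Big\langle\frac1{t_j}\Big\rangle.$$

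Subtract the first inequality from $2\mu$ times the second, and complete the square in $c_j$. When $r\le\frac12$, use $(I-R)^{-1}\preceq I+2R$. Otherwise use $c_j^*Rc_j\le9r/4$. We obtain
$$\langle2-t_j+\mu Q(t_j)+s_j\rangle\ge1-g\zeta-\tfrac{13}4\mu\zeta\langle1/t_j\rangle,$$
where
$$s_j=gt_jr_j+\begin{cases}2\mu r_j/t_j,&r\le1/2,\\9r/16,&r>1/2.\end{cases}$$
Since $1/t\le1.1+4Q(t)$ and $\mu+13\mu\zeta<1/2$, this implies
$$\langle f(t_j)+s_j\rangle\ge1-1.515\,\zeta.\tag{14}$$

*Step 2: a genie.* For each $v\ne u$, reveal $W_v$ and all of $H_v$ except an independent $\mathcal{CN}(0,1/(\eta E))$ component. This is possible because $\eta E\ge3L$. After whitening, user $u$ has codewords $\sqrt Ea_j$.

Let $B=0.9R/\max(r,\frac12)$. On $[0,0.9]$ we have $-\ln(1-z)-z\le1.41z^2/0.81$, so
$$D\le1.41\rho/\max(r,\tfrac12)^2\le2.82.$$
Put $\beta_j=e_j^*Be_j$ and $b_j=t_j(1-\beta_j)$. Then $gb_j=a_j^*(I-B)a_j+\eta$, and $b_j\in[\zeta,1.283]$.

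Apply Lemma IV.5 with $y_j=1/(gEb_j)$ and $\ell=M/(gE)$. The conditional error is at least $\lambda\,\overline{\psi(b_j)}$, where
$$\psi(b)=\frac1b-\frac{b-1-\ln b}{Lb}-\frac D{Lb}-\frac{5\lambda}{8b^2}.$$
For $b\ge\zeta$,
$$\frac{b-1-\ln b}b\le Q(b)\ln\frac1\zeta,\qquad\frac1b\le2+Q(b),\qquad\frac1{b^2}\le\frac32+\Big(4+\frac1\zeta\Big)Q(b).$$
The first inequality holds because $(b-1-\ln b)/(1-b)^2$ is decreasing. Since $\frac16+\frac DL+\frac{5\lambda}2+\frac5{24}<\frac12$, we get
$$\psi(b)\ge f(b)-2D/L-\lambda.\tag{15}$$

*Step 3: absorbing $s_j$.* We claim that
$$\overline{f(b_j)-f(t_j)-s_j}\ge2D/L.\tag{16}$$
Note that $f(b_j)-f(t_j)=\frac{\beta_j}2\big(\frac1{t_j(1-\beta_j)}+t_j\big)$.

Suppose $r\le\frac12$. Then $\beta_j=1.8r_j$ and $s_j\le r_j(0.8t_j+0.4/t_j)$. The left side of (16) is at least $\overline{r_j(0.5/t_j+0.1t_j)}\ge0.44\rho$. The right side is at most $0.26\rho$.

Suppose $r>\frac12$, and let $z=\rho/r\in[r,1]$. Then $\overline{\beta_j}=0.9z$. The AM–GM and Jensen inequalities give $\overline{f(b_j)-f(t_j)}\ge0.9z/\sqrt{1-0.9z}$. On the other hand,
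$$\overline{s_j}+2D/L\le z(1.033z+0.691).$$
The convex function $0.9/\sqrt{1-0.9z}-1.033z$ has minimum $0.696\ldots$, which proves (16).

Combining (14)–(16),
$$P_e\ge\lambda(1-1.515\,\zeta-\lambda)>\lambda(1-6\epsilon-2M^{-1/6})=\epsilon.\qquad∎$$

The next result turns Theorem IV.1 into a matching explicit bound.

**Corollary IV.7.** *Let $\pi(\theta_0)<\epsilon$, $\kappa=1+c(\theta_0)/\theta_0$ and $0<\mu_0<1/\kappa$. Put $\theta_1=\mu_0c(\theta_0)/(1-\kappa\mu_0)$. Suppose that*
$$\ln(\theta_0/\theta)\ge\mu_0\big(T(\theta_0)-\mathcal I(\theta)\big)+1-\kappa\mu_0\qquad(0<\theta\le\theta_1).\tag{17}$$
*Then $E^*\le\theta_0/(1-\kappa\mu)$ for all $\mu\le\mu_0$.*

*Proof.* Take $P\equiv E=\theta_0/(1-\kappa\mu)$. By Theorem IV.1, it suffices that $\mathcal F(\theta/E)-\mathcal F(\theta_0/E)\ge0$ for all $\theta\le\theta_0$. This difference is affine in $\mu$ and nonnegative at $\mu=0$, so we may take $\mu=\mu_0$.

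For $\theta\le\theta_1$, use (17). On $[\theta_1,\theta_0]$, Lemma III.1(c) bounds the derivative of $\mathcal F(\theta/E)$ in $\ln\theta$ by $\mu+\mu c(\theta_0)/\theta+\theta/E-1$. This function is convex in $\theta$ and vanishes at both endpoints, so it is nonpositive. ∎

*Remark 2.* Let $k\to\infty$ and $\epsilon\to0$, with $\mu\le1/5$ and $\mu\ln(M/\epsilon)\le(1-\delta)\ln(1/\epsilon)$ for a fixed $\delta>0$. Take $\mu_0=\mu$ and $\theta_0=(L+1)/\epsilon$. Then $\mu c(\theta_0)/\theta_0=O(\epsilon\ln^2\frac1\epsilon)$ and $\mu T(\theta_0)\le(1-\delta+o(1))\ln\frac1\epsilon$, so (17) eventually holds. Together with Theorem IV.6, this gives
$$\mathcal E^*\sim\frac{\ln2}{(1-\mu)\epsilon}.$$

## V. Numerical evaluation

We use the parameters of [1], namely $k=100$ and $\epsilon=10^{-3}$. Take $\theta_0=69860$ and $\mu_0=0.112$. Then $\pi(\theta_0)<\epsilon$, $T(\theta_0)=80.469$ to three decimals, $\kappa<1.0476$ and $\mu_0\theta_1<48$.

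Put $y=\mu_0\theta$ and $\chi(y)=\mu_0\mathcal I(\theta)$. Condition (17) holds if $1+\ln y-\chi(y)\le0.069$ on $(0,48]$. For $y\le2$, Lemma III.1(d) bounds this expression by $0.042$. The same lemma gives
$$\chi(2)>1+\ln2.6,\quad\chi(2.6)>1+\ln4,\quad\chi(4)>1+\ln11,\quad\chi(11)>1+\ln48.$$
Since $\chi$ is increasing, (17) follows. Hence
$$\frac{688.9}{1-\mu}\le\mathcal E^*\le\frac{698.6}{1-1.0476\,\mu}\qquad(0<\mu\le0.112).$$

The bound (5) reaches $10^{-3}$ only if $\theta_s>81580$. The MMSE is at least its value with known support, so $M\mathcal I_1'(\theta)\ge1/(1+\theta)$. Stationarity at $\theta_s$ then gives $\theta_s/E\le1-\mu\theta_s/(1+\theta_s)$. Thus [1] requires $\mathcal E\ge815.7/(1-\mu)$.

The table lists the three values of $E_b/N_0$ in dB.

| $\mu$ | Converse (Theorem IV.6) | Achievability (Corollary IV.7) | Bound of [1], at least |
|---|---|---|---|
| 0.020 | 28.469 | 28.534 | 29.203 |
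| 0.060 | 28.650 | 28.724 | 29.384 |
| 0.100 | 28.839 | 28.923 | 29.573 |
| 0.112 | 28.897 | 28.984 | 29.631 |

Throughout $\mu\le0.112$, the gain over [1] exceeds 0.64 dB, and no code can gain a further 0.09 dB. We make no such numerical claim at larger densities. Removing the factor $k^{O(\mu)}$ from Theorem IV.3 at general fixed $\mu$ remains open.
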